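\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\fL}{\mathfrak L}
\newcommand{\mat}[1]{\mathbf{#1}}
\allowdisplaybreaks

\begin{document}
\title{Minimax Recovery Error of Pre-Trained Low-Rank Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pre-trained low-rank tensor decomposition (PLTD) represents an image by a convolutional network applied to the sum of a frozen feature tensor and a learnable low-rank tensor. However, its known recovery error bound is essentially the fourth root of the ratio of parameters to observations, and is uninformative at the sizes at which the model is used. We prove a bound of order $\sqrt{D/m}$ for $m$ observations. Each of the two learnable components contributes $d\log(1+\kappa/d)$ to $D$, where $d$ is its number of parameters and $\kappa$ is an explicit function of its norms and of the sampling rate. This doubles the exponent of the known bound, and it remains informative at full rank and for networks with more parameters than the image has entries. We also prove a matching lower bound. For fixed depth, kernel size, and number of bands, the two results determine the worst-case minimax error of a broad family of architectures up to constant factors, including the logarithms. Finally, we extend the upper bound to upsampled feature tensors computed from the observations themselves.
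\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{R}{ecovering} a multi-dimensional image from a fraction of its entries requires a structural model. Low-rank tensor decompositions are the classical choice, and recent methods pass the low-rank factors through a neural network. For any such model one wants to know how far a good fit on the observed entries carries over to the missing ones.

Fu, Han, Huang, Zhao, and Meng \cite{fu} introduced PLTD, which writes an $n_1\times n_2\times n_3$ image as $g_{\boldsymbol\theta}((\mat A\mat B)\circ\mat c+\cS)$. Here $\cS$ is extracted by a frozen vision model, $\mat A\mat B$ has rank at most $r$, and $g_{\boldsymbol\theta}$ is a convolutional network. Suppose that $m$ of the $N$ entries are observed and that entries are bounded by $\delta$. Their Theorem~1 bounds the root mean square error by its value on the sample plus
\begin{equation}\label{eq:old}
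\frac{2\epsilon}{\sqrt m}+\delta\left(\frac{8(\mathcal C\log(C_0/\epsilon)+\log N)}{m}\right)^{1/4},
\end{equation}
where $\mathcal C$ counts the learnable parameters, $C_0$ depends on their norms, and $\epsilon>0$ is small.

However, this guarantee has three limitations. First, it comes with no lower bound. Second, it needs $m\gg\mathcal C$. The experiments of \cite{fu} use $r=\min(n_1,n_2)$, and their multispectral model fits $0.988$ million parameters to at most $0.21$ million randomly sampled entries. A better exponent in \eqref{eq:old} would not help in that regime. Third, $\cS$ is assumed to be independent of the sample, whereas the algorithm computes it from the sample.

We address these points as follows.
\begin{enumerate}
\item We replace \eqref{eq:old} by $C\delta\sqrt{D/m}$, where $C$ is absolute and $D$ interpolates between parameter counts and norms (Theorem~\ref{thm:upper}). Every entrywise Lipschitz activation is allowed. For square images with bounded depth, number of bands, and normalized norms, order $n_1\log n_1$ entries make this term vanish even at full rank. There \eqref{eq:old} requires more entries than the image has.
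\item We prove a lower bound for all estimators (Theorem~\ref{thm:lower}). It matches the upper bound simultaneously in the spatial size, sample size, rank, number of network parameters, and norms of both latent tensors, with no logarithmic gap (Corollary~\ref{cor}).
\item We allow $\cS$ to depend arbitrarily on the observations, provided that it is linearly upsampled from a coarse grid (Theorem~\ref{thm:dep}).
\end{enumerate}

Section~\ref{sec2} discusses earlier work and Section~\ref{sec3} fixes the setting. The results are stated in Section~\ref{sec4} and interpreted in Section~\ref{sec5}, followed by a conclusion. The appendices contain the proofs.

\section{Related Work}\label{sec2}
\subsection{Error Bounds for Matrix and Tensor Completion}
Fourth-root bounds such as \eqref{eq:old} were obtained by Wang and Xu \cite{wang} for matrix factorization and by Fan \cite{fan} for deep matrix and tensor factorization. The proof in \cite{fu} uses Fan's sampling lemma. For linear models much more is known. Foygel and Srebro \cite{foygel} gave norm-based guarantees and fast rates, and Negahban and Wainwright \cite{negahban} gave nearly minimax rates for approximately low-rank matrices.

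The closest nonlinear analysis is that of Ledent and Alves \cite{alves}. They treat matrices with Schatten quasi-norm constraints, composed with a trainable scalar function or with certain neural architectures, and they interpolate between parameter counting and norm bounds. Their estimates hold up to logarithmic factors, so they do not locate the exact transition between the two regimes.

\subsection{Capacity Bounds for Neural Networks}
Width-independent bounds under Frobenius norm constraints are due to Neyshabur et al.\ \cite{neyshabur} and Golowich et al.\ \cite{golowich} for homogeneous activations. Daniely and Granot \cite{daniely} and Magen and Shamir \cite{magen} treat general entrywise Lipschitz activations; see also the recent preprint \cite{recent}. Convolutional networks are studied in \cite{ledent,graf}. Our Lemma~\ref{lem:width} is a localized form of the layer-peeling argument of \cite{neyshabur,golowich}.

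Our lower bound uses two classical devices: reading many bits from one real parameter \cite{sontag,bartlett}, and Kashin-type representations with sign matrices \cite{kashin,schechtman}. It also needs a network that memorizes with few neurons and small weights, a problem studied for generic inputs by Bubeck et al.\ \cite{bubeck}.

In these works the network inputs are given. In PLTD the input is learned together with the network, and each of its entries affects several pixels and all bands. Our contribution is the sharp joint rate for this model.

\section{Notation and Preliminaries}\label{sec3}
Vectors, matrices, and tensors are written $\mat x$, $\mat X$, and $\X$. The Frobenius, nuclear, and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_\infty$. For an index set $I$, $\|\cdot\|_I$ is the Euclidean norm of the restriction to $I$. Logarithms are natural, and $C$ denotes an absolute constant whose value may change.

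Let $P=[n_1]\times[n_2]\subset\mathbb Z^2$ be the set of pixels, $n=n_1+n_2$, and $N=n_1n_2n_3\ge2$. The sample $\Omega$ is a uniformly random $m$-element subset of $P\times[n_3]$, and $p=m/N$. Functions on $P$ are extended by zero to $\mathbb Z^2$. Convolutions are zero-padded, and the kernel support is a $k\times k$ square $K\ni0$:
\[
(\mathcal W\circledast\mathcal Z)(x,j)=\sum_{a\in K}\sum_i\mathcal W(a,i,j)\mathcal Z(x+a,i),\qquad x\in P.
\]

\begin{definition}[PLTD Class \cite{fu}]\label{def:class}
Fix widths $c_0=\hat n_3,c_1,\dots,c_L=n_3$, a tensor $\cS\in\R^{n_1\times n_2\times\hat n_3}$, and an $\eta$-Lipschitz function $\sigma:\R\to\R$, applied entrywise. For $\mat A\in\R^{n_1\times r}$, $\mat B\in\R^{r\times n_2}$, $\mat c\in\R^{\hat n_3}$, and $\mathcal W_l\in\R^{k\times k\times c_{l-1}\times c_l}$, set
\[
\mathcal Z_0=(\mat A\mat B)\circ\mat c+\cS,\qquad
\mathcal Z_l=\sigma(\mathcal W_l\circledast\mathcal Z_{l-1})\quad(1\le l<L),\qquad
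\X=\mathcal W_L\circledast\mathcal Z_{L-1},
\]
where $\circ$ is the outer product. The class $\fL$ consists of the outputs with $\|\X\|_\infty\le\delta$ obtained under the constraints
\[
\|\mat A\|_F\le\alpha_A,\qquad\|\mat B\|_F\le\alpha_B,\qquad\|\mat c\|_2\le\alpha_c,\qquad\|\mathcal W_l\|_F\le\beta_l/k .
\]
\end{definition}
We impose the entry bound as a constraint. If all outputs satisfy it, as assumed in \cite{fu}, then $\fL$ is the class $\fL_{pre}$ of that paper.

\begin{definition}[Effective Dimension]\label{def:D}
Put $\alpha=\alpha_A\alpha_B\alpha_c$, $\Lambda_l=\eta^{L-1-l}\prod_{j>l}\beta_j$ for $0\le l<L$, and
\[
H=\hat n_3+k^2\sum_{l=1}^Lc_{l-1}c_l,\qquad T=\frac{\Lambda_0\alpha}{\delta},\qquad
Q=T+\frac{\Lambda_0\|\cS\|_F}{\delta}+\frac{|\sigma(0)|}{\delta}\sum_{l=1}^{L-1}\Lambda_l\sqrt{n_1n_2c_l}.
\]
Let $\kappa_1=L^3T\sqrt{pn+\log N}$, $\kappa_2=L^3Q\sqrt{pn_3}$, and $\psi(d,\kappa)=d\log(1+\kappa/d)$. The effective dimension is
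\[
D=\psi(rn,\kappa_1)+\psi(H,\kappa_2)+D_0,\qquad D_0=n_3+\log N+L^2\log^2(2H).
\]
\end{definition}
The parameter count in \eqref{eq:old} is $\mathcal C=rn+H$. The function $\psi$ increases in both arguments, is homogeneous of degree one, and satisfies
\begin{equation}\label{eq:psi}
\tfrac12\min(d,\kappa)\le\psi(d,\kappa)\le\kappa.
\end{equation}

\begin{definition}[Minimax Risk]
We write $\mathfrak R(\sigma,\cS)=\inf_{\widetilde\X}\sup_{\hat\X\in\fL}N^{-1}\E\|\widetilde\X-\hat\X\|_F^2$. The infimum is over all estimators that know $\fL$ and observe $\Omega$ and the entries of $\hat\X$ on $\Omega$.
\end{definition}

\section{Proposed Error Bounds}\label{sec4}
We first state the upper bound, then its converse, and finally the extension to sample-dependent latent tensors.

\subsection{Upper Bound}
\begin{theorem}[Recovery Error Bound]\label{thm:upper}
Fix $\cS$ and a tensor $\hat\X$ with $\|\hat\X\|_\infty\le\delta$, not necessarily in $\fL$. With probability at least $1-2N^{-1}$, every $\X\in\fL$ satisfies
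\begin{equation}\label{eq:main}
\frac{\|\hat\X-\X\|_F}{\sqrt N}\le\frac{\|\hat\X-\X\|_\Omega}{\sqrt m}+C\delta\sqrt{\frac Dm}.
\end{equation}
\end{theorem}
The confidence level and the coefficient of the sample error are those of \cite{fu}. Since $D\le\mathcal C\log(1+\kappa_1+\kappa_2)+D_0$, the fourth root in \eqref{eq:old} becomes a square root. Since also $D\le\kappa_1+\kappa_2+D_0$, the parameter count can be removed altogether, apart from the logarithm in $D_0$.

\subsection{Lower Bound}
\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Take any architecture with $L\ge3$ and $\hat n_3\ge c_1\ge64$, and let $\eta=1$ and $\beta_l=k$ for all $l$. Suppose that $\max(n,4)\le m\le N/2$ and $s\ge\alpha\ge\delta\sqrt{n/p}$. Put
\[
\kappa_1^*=\alpha\sqrt{pn}/\delta,\qquad\kappa_2^*=s\sqrt p/\delta .
\]
\begin{enumerate}
\item[(i)] There are a $1$-Lipschitz $\sigma$ with $\sigma(0)=0$ and a tensor $\cS$ with $\|\cS\|_F\le s$ such that
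\[
\mathfrak R(\sigma,\cS)\ge\frac{\delta^2}{Cm}\min\big\{m,\ n_1n_2,\ \psi(rn,\kappa_1^*)+\psi(\hat n_3c_1,\kappa_2^*)\big\}.
\]
\item[(ii)] For $\sigma(t)=\max(t,\gamma t)$ with $0\le\gamma\le1/2$ (ReLU or LeakyReLU), there is $\cS$ with $\|\cS\|_F\le s$ for which the same bound holds with $\min(d,\kappa)$ in place of $\psi(d,\kappa)$.
\end{enumerate}
\end{theorem}
The condition on $\alpha$ is mild. Because $m\ge n$, it holds once $\alpha\ge\delta\sqrt N$, which is the norm of a constant image of height $\delta$.

\begin{corollary}[Exact Rate]\label{cor}
In the setting of Theorem~\ref{thm:lower}, assume also that $c_l\le c_1$ for $1<l<L$, that $pn\ge\log N$, and that $\log^2(2H)\le n$. Then
\[
\sup_{\sigma,\cS}\mathfrak R(\sigma,\cS)\asymp\delta^2\min\left\{1,\
\frac{rn}{m}\log\Big(1+\frac{\alpha\sqrt{pn}}{\delta rn}\Big)+\frac Hm\log\Big(1+\frac{s\sqrt p}{\delta H}\Big)\right\}.
\]
The supremum is over $1$-Lipschitz $\sigma$ with $\sigma(0)=0$ and over $\|\cS\|_F\le s$. The implied constants depend only on $L$, $k$, and $n_3$. Any element of $\fL$ that fits the observations attains this rate.
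\end{corollary}

\subsection{Latent Tensors Computed from the Observation}
The assumption that $\cS$ is fixed cannot simply be deleted. Take $n_3=\hat n_3=L=k=r=\beta_1=1$ and $\hat\X\equiv\delta$, and let $\cS$ be the zero-filled observation. Then $\X=\cS$ belongs to $\fL$ and fits the sample exactly. Its error is $\delta\sqrt{1-p}$, although $\mathcal C=n+2$. The following restriction is enough to restore the bound.

\begin{theorem}[Sample-Dependent Latent Tensor]\label{thm:dep}
Fix $s>0$ and a $G$-dimensional subspace of $\R^{n_1\times n_2}$. In Definition~\ref{def:D}, replace $H$ by $H+G\hat n_3$ and $\|\cS\|_F$ by $s\sqrt G$. Then the conclusion of Theorem~\ref{thm:upper} holds simultaneously for all $\cS$ with $\|\cS\|_F\le s$ whose frontal slices lie in that subspace.
\end{theorem}
This covers any feature extractor whose output on $G$ patch tokens is upsampled by a fixed linear map, whatever its weights and its input.

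\section{Discussion}\label{sec5}
\subsection{Full Rank and Wide Transforms}
Let $\bar T=T/\sqrt N$ and $\bar Q=Q/\sqrt N$. If $pn\ge\log N$, then by \eqref{eq:psi} the last term of \eqref{eq:main} is at most
\[
C\delta L^{3/2}\left(\frac{\bar T^2n+\bar Q^2n_3}{m}\right)^{1/4}+C\delta\sqrt{\frac{D_0}m}
\]
for every $r$. Suppose that $n_1=n_2$, that $L,n_3,\bar T,\bar Q$ are bounded, and that $H$ is polynomial in $n$. Then this tends to zero with $m$ of order $n\log n$. At $r=n_1$, the quantity \eqref{eq:old} does not tend to zero for any $m\le N$.

\subsection{The Two Exponents}
Write $\alpha=a\delta\sqrt N$. In Corollary~\ref{cor}, the low-rank component contributes a root mean square error of order $\delta(a^2n/m)^{1/4}$ when $m\le r^2n/a^2$. Beyond that point it contributes $\delta\sqrt{(rn/m)\log(1+a\sqrt{m/n}/r)}$. Both expressions are capped at $\delta$. A fourth root therefore does occur, but it goes with the norms, while the parameter count goes with a square root.

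\subsection{Scope}
The lower bound is a worst case over $\cS$, and in part (i) over $\sigma$ as well. For LeakyReLU, the activation used in \cite{fu}, part (ii) matches the rate of Corollary~\ref{cor} when $\kappa_1^*\le rn$ and $\kappa_2^*\le H$. Otherwise it matches up to the displayed logarithms. We do not determine the optimal dependence on $L$, $k$, and $n_3$. As in \cite{fu}, the optimization is not analyzed. We report no experiments and do not claim that the bound is numerically small for a particular trained network.

\section{Conclusion}\label{sec6}
Each learnable component of PLTD has statistical cost $d\log(1+\kappa/d)$, which is never more than its norm budget $\kappa$ and exceeds its parameter count $d$ by at most a logarithmic factor. The resulting error bound applies to overparameterized models and is optimal up to constants in the setting of Corollary~\ref{cor}. The exact logarithmic factor for LeakyReLU remains open.

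\appendices
\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:dep}}
We begin with standard notions and inequalities. Lemma~\ref{lem:sampling} then reduces both theorems to a covering estimate at a single scale. Lemmas~\ref{lem:cells} and~\ref{lem:width} control the transform, and Lemma~\ref{lem:cover} proves the covering estimate.

\begin{definition}[Covering Number and Gaussian Width]
$\mathcal N(\mathfrak T,\|\cdot\|,\epsilon)$ is the least number of balls of radius $\epsilon$ that cover $\mathfrak T$. An $\epsilon$-net is the set of centers of a cover whose centers lie in $\mathfrak T$. For bounded $\mathfrak T\subset\R^d$, the Gaussian width is $\mathsf w(\mathfrak T)=\E\sup_{\mat t\in\mathfrak T}\langle\boldsymbol\xi,\mat t\rangle$. Throughout, the variables $\xi$ are independent standard Gaussians.
\end{definition}

\begin{lemma}[Standard Facts \cite{vershynin,blm,bvh}]\label{lem:facts}\leavevmode
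\begin{enumerate}
\item[(a)] A Euclidean ball of radius $\rho$ in $\R^d$ has an $\epsilon$-net of size at most $(3\rho/\epsilon)^d$ for $\epsilon\le\rho$.
\item[(b)] (Sudakov) $\mathfrak T$ has a Euclidean $\epsilon$-net of size at most $\exp(C\mathsf w(\mathfrak T)^2/\epsilon^2)$.
\item[(c)] (Sudakov--Fernique) A $1$-Lipschitz map does not increase Gaussian width.
\item[(d)] (Poincar\'e) $\operatorname{Var}\sup_{\mat t\in\mathfrak T}\langle\boldsymbol\xi,\mat t\rangle\le\sup_{\mat t\in\mathfrak T}\|\mat t\|_2^2$.
\item[(e)] (Chernoff) If $Y$ is a sum of independent $[0,1]$-valued variables, then $\Pr(Y\ge u)\le2^{-u}$ for $u\ge6\E Y$.
\item[(f)] \cite[Theorem 3.1]{bvh} If all rows and columns of $(b_{ij})\in\R^{n_1\times n_2}$ have Euclidean norm at most $v$, the expected spectral norm of $(b_{ij}\xi_{ij})$ is at most $C\big(v+\max|b_{ij}|\sqrt{\log\min(n_1,n_2)}\big)$.
\end{enumerate}
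\end{lemma}

\begin{lemma}\label{lem:round}
For $\lambda>0$ there are at most $8^d$ vectors of norm at most $\sqrt2\lambda$ such that every $\mat v\in[0,\infty)^d$ with $\|\mat v\|_2\le\lambda$ is entrywise at most one of them.
\end{lemma}
\begin{proof}
Round each $v_j^2$ up to a multiple of $\lambda^2/d$. The multipliers are nonnegative integers with sum at most $2d$, so there are at most $\binom{3d}{d}\le8^d$ outcomes.
\end{proof}

The next lemma adapts the classical ghost-sample argument; compare \cite[Theorem 11.2]{gyorfi}.

\begin{lemma}\label{lem:sampling}
Suppose that $\hat\X$ and all members of $\fL$ have entries in $[-1,1]$. Let $\Gamma$ contain each index independently with probability $2p-p^2$, and let $t\ge1$. Assume that $\mathcal N(\fL,\|\cdot\|_\Gamma,\sqrt t)\le e^t$ with probability at least $1-\zeta$. Then, with probability at least $1-4\zeta-4e^{-t}$,
\[
\sqrt p\,\|\hat\X-\X\|_F\le\|\hat\X-\X\|_\Omega+9\sqrt t\qquad\text{for all }\X\in\fL.
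\]
\end{lemma}
\begin{proof}
Let $\Omega_1,\Omega_2$ be independent Bernoulli$(p)$ samples, and realize $\Gamma$ as $\Omega_1\cup\Omega_2$. If the conclusion fails for a sample, it fails for every subset of that sample. The integer mean $m$ of $|\Omega_1|$ is a median. Hence the failure probability for $\Omega$ is at most twice that for $\Omega_1$.

Suppose that $\Delta=\hat\X-\X$ witnesses failure for $\Omega_1$. Given $\Omega_1$, the variable $\|\Delta\|_{\Omega_2}^2$ has mean $\mu=p\|\Delta\|_F^2$ and variance at most $4\mu$. By Chebyshev's inequality it is at least $\mu-3\sqrt\mu$ with probability at least $1/2$, and then $\|\Delta\|_{\Omega_2}\ge\sqrt\mu-3$. The failure probability for $\Omega$ is therefore at most four times the probability that
\begin{equation}\label{eq:ghost}
\|\Delta\|_{\Omega_2}-\|\Delta\|_{\Omega_1}>6\sqrt t\quad\text{for some }\Delta\in\hat\X-\fL .
\end{equation}

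Condition on $\Gamma$ and $\Omega_1\cap\Omega_2$, and suppose that the cover exists. Cover $\hat\X-\fL$ accordingly and clip the centers to $[-2,2]$. Under \eqref{eq:ghost}, some center $\mathcal V$ has $\|\mathcal V\|_{\Omega_2}-\|\mathcal V\|_{\Omega_1}>4\sqrt t$, and so
\[
\|\mathcal V\|_{\Omega_2}^2-\|\mathcal V\|_{\Omega_1}^2>4\sqrt t\,\|\mathcal V\|_\Gamma .
\]
The left side is a sum of independent signs whose squared coefficients add up to at most $4\|\mathcal V\|_\Gamma^2$. By Hoeffding's inequality this event has probability at most $e^{-2t}$. A union bound over the centers shows that \eqref{eq:ghost} has probability at most $\zeta+e^{-t}$.
\end{proof}

\subsection*{Normalization}
Multiply $\mathcal Z_l$ by $\Lambda_l/\delta$, and divide $\X$ and $\hat\X$ by $\delta$. For a vector field $\mat z$ on $\mathbb Z^2$, let $\mat z[x]=k^{-1}(\mat z(x+a))_{a\in K}$. For $x\in P$ the model becomes
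\begin{equation}\label{eq:norm}
\mat z_0(x)=\mat M(x)\mat c+\mat s(x)+\mat V^\top\mat u(x),\qquad
\mat z_l(x)=\sigma_l(\mat W_l\mat z_{l-1}[x]),\qquad
\X(x,\cdot)=\mat W_L\mat z_{L-1}[x].
\end{equation}
Here $\mat W_l$ is $k\mathcal W_l/\beta_l$ arranged as a matrix with rows $\mat w_{l,j}$, and $\sigma_l(t)=(\Lambda_l/\delta)\sigma(\delta t/(\eta\Lambda_l))$ is $1$-Lipschitz. After rescaling the factors, $\|\mat c\|_2\le1$ and $\mat M=\mat A\mat B$ with $\|\mat A\|_F,\|\mat B\|_F\le\sqrt T$.

For Theorem~\ref{thm:upper}, take $\mat s(x)=\Lambda_0\cS(x,\cdot)/\delta$, set $\mat u=0$, and omit $\mat V$. For Theorem~\ref{thm:dep}, take $\mat s=0$ and $\mat u(x)=(\Lambda_0s/\delta)(\mat U_i(x))_{i\le G}$, where the $\mat U_i$ form an orthonormal basis of the subspace. The allowed tensors $\cS$ then correspond to $\mat V\in\R^{G\times\hat n_3}$ with $\|\mat V\|_F\le1$, and $\fL$ denotes the union of their classes.

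In both cases $\mat s$ and $\mat u$ are deterministic, and $\vartheta=(\mat c,\mat V,\mat W_1,\dots,\mat W_L)$ has $H$ coordinates. Call $\vartheta$ \emph{admissible} if each of its blocks lies in the Euclidean unit ball. We write $\X_{\mat M,\vartheta}$ for the output of \eqref{eq:norm}, for an arbitrary matrix $\mat M$.

For $h:\mathbb Z^2\to[0,\infty)$, let $(\mathsf Rh)(x)=(k^{-2}\sum_{a\in K}h(x+a)^2)^{1/2}$. The operator $\mathsf R$ is monotone, subadditive, and positively homogeneous, and it preserves the $\ell_2(\mathbb Z^2)$ norm. Define
\[
h_0=|\mat M|+\|\mat s\|_2+\|\mat u\|_2,\qquad
h_l=\mathsf Rh_{l-1}+|\sigma_l(0)|\sqrt{c_l}\,\mat 1_P\quad(1\le l<L),\qquad h_L=\mathsf Rh_{L-1},
\]
where the norms in $h_0$ are taken pixel by pixel. We call $h_L$ the \emph{envelope} of $\mat M$. Its $\ell_2$ norm is at most $Q$ when $\|\mat M\|_F\le T$. For admissible $\vartheta$, induction on the layers gives $\|\mat z_l(x)\|_2\le h_l(x)$ and
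\begin{equation}\label{eq:lip}
|\X_{\mat M,\vartheta}(x,q)-\X_{\mat M',\vartheta}(x,q)|\le\|\mat w_{L,q}\|_2\,(\mathsf R^L|\mat M-\mat M'|)(x).
\end{equation}

\begin{definition}[Cell]
Let $\bar\vartheta$ be admissible. For $1\le l<L$, let $\mat a_l\in[0,\infty)^{c_l}$ satisfy $\|\mat a_l\|_2\le\rho$ and $\|\bar{\mat W}_l\|_F+\|\mat a_l\|_2\le1+1/L$. The associated \emph{$\rho$-cell} consists of the admissible $\vartheta$ whose blocks are each within $\rho$ of those of $\bar\vartheta$, and for which $\|\mat w_{l,j}-\bar{\mat w}_{l,j}\|_2\le a_{l,j}$ for all $l<L$ and all $j$.
\end{definition}

\begin{lemma}\label{lem:cells}
(a) For $0<\rho\le1/L$, the admissible parameters are covered by at most $(48/\rho)^H$ $\rho$-cells. (b) Up to permutations of hidden channels, which leave the output unchanged, they are covered by at most $\exp(CL^2\log^2(2H))$ $2$-cells.
\end{lemma}
\begin{proof}
(a) Take the centers from a product of $(\rho/2)$-nets of the blocks, which has size at most $(6/\rho)^H$. Obtain $\mat a_l$ by applying Lemma~\ref{lem:round} to $(\|\mat w_{l,j}-\bar{\mat w}_{l,j}\|_2)_j$ with $\lambda=\rho/2$. This multiplies the count by at most $8^{\sum_{l=1}^{L-1}c_l}\le8^H$.

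(b) Take the center $0$, and permute the channels of each hidden layer so that $\|\mat w_{l,j}\|_2$ is nonincreasing in $j$. Consider the grid $(1+\frac1{2L})^{-i}$, $0\le i\le i_0$, stopped at its first value that is at most $1/(2L\sqrt{c_l})$. Let $a_{l,j}$ be $\|\mat w_{l,j}\|_2$ rounded up to the grid. Then
\[
a_{l,j}\le\Big(1+\frac1{2L}\Big)\|\mat w_{l,j}\|_2+\frac1{2L\sqrt{c_l}},
\]
so $\|\mat a_l\|_2\le1+1/L$. Since $L,c_l\le H$, we have $i_0+1\le CL\log(2H)$. A sorted vector is determined by its multiplicities, so each layer has at most $(c_l+1)^{i_0+1}$ choices.
\end{proof}

\begin{lemma}\label{lem:width}
Fix a matrix $\mat M$ with envelope $h_L$, a $\rho$-cell, and a set $\Gamma'\subseteq P\times[n_3]$. As $\vartheta$ ranges over the cell, the restrictions of $\X_{\mat M,\vartheta}$ to $\Gamma'$ form a set of Gaussian width at most $CL^2\rho\|h_L\|_{\Gamma'}$, where $\|h\|_{\Gamma'}^2=\sum_{(x,q)\in\Gamma'}h(x)^2$.
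\end{lemma}
\begin{proof}
All suprema are over the cell, and bars refer to its center. Put $\mat d_l=\mat z_l-\bar{\mat z}_l$ and
\[
y_{l,j}(x)=\langle\mat w_{l,j}-\bar{\mat w}_{l,j},\bar{\mat z}_{l-1}[x]\rangle+\langle\mat w_{l,j},\mat d_{l-1}[x]\rangle .
\]
For $1\le l<L$, the coordinate $d_{l,j}(x)$ is obtained from $y_{l,j}(x)$ by a $1$-Lipschitz function that vanishes at $0$ and does not depend on $\vartheta$. For $x\notin P$ it is the zero function. Since $\|\mat d_0(x)\|_2\le\rho h_0(x)$, induction gives $\|\mat d_l(x)\|_2\le(l+1)\rho h_l(x)$.

Let $f_0=2$ and $f_l=(1+1/L)f_{l-1}+6L$, so that $f_l\le CL^2$ for $l<L$. We claim that, for $0\le l<L$ and every finite $I\subset\mathbb Z^2$,
\begin{equation}\label{eq:ind}
\E\sup\Big\|\sum_{x\in I}\xi_x\mat d_l(x)\Big\|_2^2\le f_l^2\rho^2\|h_l\|_I^2 .
\end{equation}
For $l=0$ the norm is at most $\rho|\sum\xi_x\mat M(x)|+\rho\|\sum\xi_x\mat u(x)\|_2$, which gives the claim. Suppose that it holds for $l-1$. Applying it to the sets $I+a$ and averaging over $a\in K$ gives the first of the bounds
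\begin{equation}\label{eq:patch}
\E\sup\Big\|\sum_{x\in I}\xi_x\mat d_{l-1}[x]\Big\|_2^2\le f_{l-1}^2\rho^2\|h_l\|_I^2,\qquad
\E\Big\|\sum_{x\in I}\xi_x\bar{\mat z}_{l-1}[x]\Big\|_2^2\le\|h_l\|_I^2 .
\end{equation}
The second follows from $\|\bar{\mat z}_{l-1}[x]\|_2\le h_l(x)$.

Let $l<L$ and $t_j=\|\bar{\mat w}_{l,j}\|_2+a_{l,j}$. Then $\|\mat w_{l,j}\|_2\le t_j$ on the cell and $\|\mat t\|_2\le1+1/L$. Put $Y_j^\pm=\sup\big(\pm\sum_{x\in I}\xi_xd_{l,j}(x)\big)\ge0$. By symmetry, Lemma~\ref{lem:facts}(c), and \eqref{eq:patch},
\[
\E Y_j^-=\E Y_j^+\le\E\sup\sum_{x\in I}\xi_xy_{l,j}(x)\le(a_{l,j}+f_{l-1}\rho t_j)\|h_l\|_I .
\]
Moreover $|d_{l,j}(x)|\le(a_{l,j}+l\rho t_j)h_l(x)$. By Lemma~\ref{lem:facts}(d), the standard deviations of $Y_j^\pm$ are therefore at most $(a_{l,j}+l\rho t_j)\|h_l\|_I$. Hence
\[
\big(\E\max(Y_j^+,Y_j^-)^2\big)^{1/2}\le\big((1+\sqrt2)a_{l,j}+(f_{l-1}+\sqrt2\,l)\rho t_j\big)\|h_l\|_I .
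\]
The Euclidean norm over $j$ of the right side is at most $f_l\rho\|h_l\|_I$. This proves \eqref{eq:ind}.

Finally, $(\X-\bar\X)(x,q)=y_{L,q}(x)$. Apply \eqref{eq:patch} with $l=L$ to each set $I_q=\{x:(x,q)\in\Gamma'\}$. The Cauchy--Schwarz inequality in $q$, with $\|\mat W_L-\bar{\mat W}_L\|_F\le\rho$ and $\|\mat W_L\|_F\le1$, gives
\[
\E\sup\sum_{(x,q)\in\Gamma'}\xi_{x,q}\,y_{L,q}(x)\le(1+f_{L-1})\rho\Big(\sum_q\|h_L\|_{I_q}^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\Gamma$ be as in Lemma~\ref{lem:sampling}. With probability at least $1-(4N)^{-1}$, the normalized class satisfies $\log\mathcal N(\fL,\|\cdot\|_\Gamma,\sqrt{CD})\le CD$.
\end{lemma}
\begin{proof}
Put $\nu=pn+\log N$ and $\lambda=T\min(1,rn/\kappa_1)$. By \eqref{eq:psi},
\begin{equation}\label{eq:lambda}
L^3\lambda\sqrt\nu=\min(\kappa_1,rn)\le2D.
\end{equation}

\emph{Step 1: a deterministic net.} There is a set $\mathfrak M$ of at most $e^{CD}$ matrices of Frobenius norm at most $T$ such that every allowed $\mat M=\mat A\mat B$ has $\|\mat M-\bar{\mat M}\|_*\le\lambda$ for some $\bar{\mat M}\in\mathfrak M$. If $\kappa_1\le rn$, take $\mathfrak M=\{0\}$. Otherwise take nets of radius $\lambda/(2\sqrt T)$ for both factors, and use
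\[
\|\mat A\mat B-\bar{\mat A}\bar{\mat B}\|_*\le\|\mat A-\bar{\mat A}\|_F\|\mat B\|_F+\|\bar{\mat A}\|_F\|\mat B-\bar{\mat B}\|_F .
\]
In this case $\log|\mathfrak M|\le rn\log(6\kappa_1/(rn))\le3\psi(rn,\kappa_1)$.

\emph{Step 2: a good event.} For $\bar{\mat M}\in\mathfrak M$ with envelope $\bar h$, let
\[
F=F(\bar{\mat M})=\{(x,q)\in P\times[n_3]:\bar h(x)^2>pn_3Q^2/D\}.
\]
Since $\sum_{x,q}\bar h(x)^2\le n_3Q^2$, we have $|F|\le D/p$. Both $|\Gamma\cap F|$ and $D\|\bar h\|_{\Gamma\setminus F}^2/(pn_3Q^2)$ are thus sums of independent $[0,1]$-valued variables with mean at most $2D$. Apply Lemma~\ref{lem:facts}(e) with a union bound over $\mathfrak M$ and over the at most $3N$ fibers, and recall that $D\ge\log N$. With probability at least $1-(4N)^{-1}$,
\begin{equation}\label{eq:good}
|\Gamma\cap F|\le CD,\qquad\|\bar h\|_{\Gamma\setminus F}^2\le Cpn_3Q^2\qquad\text{for all }\bar{\mat M}\in\mathfrak M,
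\end{equation}
every mode-1 or mode-2 fiber has at most $C\nu$ points of $\Gamma$, and every mode-3 fiber has at most $C(pn_3+\log N)$. Fix such a $\Gamma$.

\emph{Step 3: the residual matrix.} Lemma~\ref{lem:round} provides at most $8^{n_3}$ vectors $\boldsymbol\omega$ with $\|\boldsymbol\omega\|_2^2\le2$ such that, for each admissible $\vartheta$, one of them dominates $(\|\mat w_{L,q}\|_2)_q$. There is a probability vector $\pi$ on $\mathbb Z^2$ with $(\mathsf R^Lh)(x)^2=\sum_a\pi_ah(x+a)^2$ for all $h$. For $\mat E\in\R^{n_1\times n_2}$ define
\[
|\mat E|_{\boldsymbol\omega}^2=\sum_{(x,q)\in\Gamma}\omega_q^2(\mathsf R^L|\mat E|)(x)^2=\sum_{y\in P}b_y^2\mat E(y)^2,\qquad
b_y^2=\sum_{a,q}\pi_a\omega_q^2\mat 1\{(y-a,q)\in\Gamma\}.
\]
We have $b_y^2\le2$, and the row and column sums of $(b_y^2)$ are at most $C\nu$. By duality and Lemma~\ref{lem:facts}(f), the set $\{(b_y\mat E(y))_y:\|\mat E\|_*\le\lambda\}$ has Gaussian width at most $C\lambda\sqrt\nu\le CD$. By Lemma~\ref{lem:facts}(b), the nuclear ball of radius $\lambda$ has a $\sqrt D$-net $\mathfrak E_{\boldsymbol\omega}$ for $|\cdot|_{\boldsymbol\omega}$ of size at most $e^{CD}$. In view of \eqref{eq:lip}, every $\X_{\mat M,\vartheta}\in\fL$ admits a triple $(\bar{\mat M},\boldsymbol\omega,\mat E)$ with $\mat E\in\mathfrak E_{\boldsymbol\omega}$ and
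\begin{equation}\label{eq:res}
\|\X_{\mat M,\vartheta}-\X_{\bar{\mat M}+\mat E,\vartheta}\|_\Gamma\le\sqrt D .
\end{equation}
There are at most $e^{CD}$ triples.

\emph{Step 4: the transform.} Fix a triple. The envelope $h'$ of $\bar{\mat M}+\mat E$ is at most $\bar h+\mathsf R^L|\mat E|$. The bound on mode-3 fibers and $\|\mat E\|_F\le\lambda\le Q$ give
\[
\|\mathsf R^L|\mat E|\|_\Gamma^2\le C(pn_3+\log N)\lambda^2\le C(pn_3Q^2+\nu\lambda^2).
\]
Together with \eqref{eq:lambda} and \eqref{eq:good}, this yields $L^3\|h'\|_{\Gamma\setminus F}\le C(\kappa_2+D)$. By Lemma~\ref{lem:width}, the outputs of a $\rho$-cell have Gaussian width at most $C\rho(\kappa_2+D)/L$ on $\Gamma\setminus F$.

If $\kappa_2\le LH$, use the cells of Lemma~\ref{lem:cells}(b). In this case $\kappa_2/L\le\min(H,\kappa_2)\le2D$. If $\kappa_2>LH$, use Lemma~\ref{lem:cells}(a) with $\rho=H/\kappa_2$. In this case $\rho\kappa_2=H\le2D$ and $H\log(48/\rho)\le C\psi(H,\kappa_2)$. Either way there are at most $e^{CD}$ cells, each giving width at most $CD$. By Lemma~\ref{lem:facts}(b), the tensors $\X_{\bar{\mat M}+\mat E,\vartheta}$ with $\vartheta$ admissible have a $\sqrt D$-net for $\|\cdot\|_{\Gamma\setminus F}$ of size at most $e^{CD}$.

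\emph{Step 5: the cover.} Set each element of this net to zero on $F$, and take the union over all triples. Members of $\fL$ have entries in $[-1,1]$. By \eqref{eq:res} and \eqref{eq:good}, each of them is within squared distance $4D+|\Gamma\cap F|\le CD$ of one of these $e^{CD}$ centers in $\|\cdot\|_\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:dep}]
By Lemma~\ref{lem:cover}, Lemma~\ref{lem:sampling} applies with $\zeta=(4N)^{-1}$ and $t=CD$. Take $C$ large enough that $4e^{-t}\le N^{-1}$. Multiplying the conclusion by $\delta/\sqrt m$ gives \eqref{eq:main}.
\end{proof}

\begin{remark}
Combining Lemma~\ref{lem:sampling} with the covering lemma of \cite{fu} shows that, under the hypotheses of that paper, \eqref{eq:main} also holds with $\epsilon^2/\delta^2+\mathcal C\log(C_0/\epsilon)+\log N$ in place of $D$. This change of exponent is routine. Lemma~\ref{lem:cover} is what removes the parameter count and gives the correct arguments of the logarithms.
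\end{remark}

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor}}
We embed a large hypercube in $\fL$. Three elementary lemmas prepare the construction.

\begin{lemma}\label{lem:bits}
Let $\phi$ be the $8$-periodic function equal to $1$ on $[1,3]$, equal to $-1$ on $[5,7]$, and linear in between. It is $1$-Lipschitz and $\phi(0)=0$. For any signs $\varepsilon_0,\dots,\varepsilon_{\ell-1}$ there is $a\in[1,7]$ with $\phi(5^ia)=\varepsilon_i$ for all $i$.
\end{lemma}
\begin{proof}
Multiplying a plateau of $\phi$ by $5$ gives an interval of length $10$, which contains a whole plateau of each sign. Choose nested intervals inductively.
\end{proof}

\begin{lemma}[cf.\ \cite{schechtman}]\label{lem:kashin}
For each $d\ge1$ there is $\boldsymbol\Sigma\in\{\pm1\}^{16d\times d}$ such that $\boldsymbol\Sigma^\top[-1,1]^{16d}$ contains the Euclidean ball of radius $d$.
\end{lemma}
\begin{proof}
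Take independent uniform signs. For a unit vector $\mat y$, Khintchine's inequality gives $\E\|\boldsymbol\Sigma\mat y\|_1\ge16d/\sqrt3>9d$. Symmetrization and contraction give
\[
\E\sup_{\|\mat y\|_2=1}\big(\E\|\boldsymbol\Sigma\mat y\|_1-\|\boldsymbol\Sigma\mat y\|_1\big)\le2\sqrt{16d\cdot d}=8d .
\]
Some realization therefore has $\|\boldsymbol\Sigma\mat y\|_1\ge d\|\mat y\|_2$ for all $\mat y$. The two sides are the support functions of the two sets.
\end{proof}

\begin{lemma}\label{lem:choice}
For integers $d,J_0\ge1$ and real $\chi\ge10$, let $d'=\min\{d,J_0,\lfloor\chi/10\rfloor\}$ and $\ell=\lfloor\min\{J_0/d',\log_{10}(\chi/d')\}\rfloor$. Then $\ell\ge1$ and
\[
d'\ell\le J_0,\qquad d'10^\ell\le\chi,\qquad d'\ell\ge\tfrac1{20}\min\{J_0,\psi(d,\chi)\}.
\]
\end{lemma}
\begin{proof}
Only the last inequality needs an argument. It is clear if $d'=J_0$ or $d'=\lfloor\chi/10\rfloor\ge\chi/20$. If $d'=d$, use $\lfloor y\rfloor\ge y/2$ for $y\ge1$ and $\log_{10}y\ge\frac13\log(1+y)$ for $y\ge10$.
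\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All kernels below are supported at the offset $0$, and unspecified weights are zero. The kernel constraints read $\|\mathcal W_l\|_F\le1$. By symmetry assume $n_1\ge n_2$. Put
\[
\delta'=\delta/5000,\qquad m_*=\min(m,n_1n_2),\qquad b=\min(n_3,\lfloor1/p\rfloor),\qquad\tau=\lfloor1/(pb)\rfloor,\qquad\mu=\delta'\sqrt b .
\]
Then $1/(2p)\le\tau b\le1/p$, so $\mu\sqrt\tau\le\delta'/\sqrt p$. Either $b=n_3$ or $\tau=1$, and in both cases $\tau\le n_1n_2/m_*\le n_2$.

\emph{Step 1: reduction to a hypercube.} A \emph{block} is a set of $\tau$ pixels times the first $b$ bands. The sample misses a given block with probability
\[
\prod_{i=0}^{m-1}\Big(1-\frac{\tau b}{N-i}\Big)\ge(1-2/m)^m\ge\frac1{16}.
\]
Fix $J$ disjoint blocks and two values that differ by at least $\delta'$. Suppose that $\fL$ contains all $2^J$ tensors that vanish off the blocks and equal one of the two values on each block. Under the uniform prior, the value on a missed block is independent of the data. Any estimator then has expected squared error at least $\tau b\delta'^2/4$ on that block. Thus
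\begin{equation}\label{eq:cube}
\mathfrak R(\sigma,\cS)\ge\frac{J\tau b\delta'^2}{64N}\ge\frac{J\delta'^2}{128m}.
\end{equation}

\emph{Step 2: the activation.} For an integer $\ell\ge1$ chosen below, define the $1$-Lipschitz function
\[
\sigma(t)=\begin{cases}t,&t\le0,\\ \mu\phi(t/\mu),&0\le t\le8\cdot5^\ell\mu,\\ 0,&t\ge8\cdot5^\ell\mu.\end{cases}
\]
Suppose that one channel of layer $1$ or $2$ has pre-activation $y(x)\ge0$. We can make $y$ a pre-activation of layer $L-1$. If it is not one already, negate the filter that produces it, pass $-y$ along with unit weights, and use the weight $-1$ in layer $L-1$. In the last layer, give each of the first $b$ bands the weight $b^{-1/2}$. The output on these bands is $0$ where $y=0$. It is $\delta'\phi(5^ia)$ where $y=\mu5^ia$ with $a\in[1,7]$ and $0\le i<\ell$. By Lemma~\ref{lem:bits}, a single number $a$ can thus assign arbitrary values $\pm\delta'$ to $\ell$ blocks.

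\emph{Step 3: the low-rank term.} Take $\cS=0$. Apply Lemma~\ref{lem:choice} with $d=r$, $J_0=\lfloor n_2/\tau\rfloor$, and $\chi=10\alpha\sqrt{p/n_1}/\delta\ge10$. Choose disjoint groups of $\tau$ columns, indexed by $(u,i)$ with $u\in[d']$ and $0\le i<\ell$. Let $\mat f_u\in\R^{n_2}$ equal $5^i$ on group $(u,i)$ for each $i$, and zero elsewhere. For any $\mat a_u\in[1,7]^{n_1}$, the matrix $\mat Y=\mu\sum_u\mat a_u\mat f_u^\top$ has a factorization of inner dimension $d'\le r$ whose Frobenius norms have product at most
\[
7\mu\sqrt{n_1d'}\sqrt{d'\tau25^\ell/24}\le2\delta'\chi\sqrt{n_1/p}\le\alpha .
\]
Hence $\mat Y=\alpha_c\mat A\mat B$ for allowed factors $\mat A$ and $\mat B$. With $\mat c=\alpha_c\mat e_1$ and the filter $\mat e_1$, the first layer has pre-activation $\mat Y$. Each pair of a row and a column group defines a block. Step~2 gives a hypercube with
\[
J=n_1d'\ell\ge C^{-1}\min\{m_*,\psi(rn,\kappa_1^*)\},
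\]
because $n_1J_0\ge m_*/2$, $n_1\ge n/2$, and $\psi$ is homogeneous.

\emph{Step 4: the transform term.} Take $\mat A=0$. Let $\bar d_1=\lfloor\hat n_3/2\rfloor$ and $\bar d_2=\lfloor c_1/64\rfloor$. Apply Lemma~\ref{lem:choice} with $d=\bar d_1\bar d_2$, $J_0=\lfloor n_1n_2/\tau\rfloor\ge m_*$, and $\chi=10\kappa_2^*\ge10$. Put $d_2=\min(\bar d_2,\lfloor\sqrt{d'}\rfloor)$ and $d_1=\min(\bar d_1,\lfloor d'/d_2\rfloor)$. Then $d_2\le d_1$, $d_1+d_2\le\hat n_3$, and $d'/4\le d_1d_2\le d'$.

Choose disjoint groups of $\tau$ pixels, indexed by $(u,v,i)$ with $u\in[d_1]$, $v\in[d_2]$, and $0\le i<\ell$. Set
\[
\cS(x,\cdot)=56\mu\sqrt{128d_1d_2}\,\big(5^i\mat e_u+5^\ell\mat e_{d_1+v}\big)
\]
on group $(u,v,i)$, and $\cS=0$ elsewhere. Since $\sqrt\ell\le2^{\ell-1}$,
\[
\|\cS\|_F\le896\,\mu\sqrt\tau\,d'5^\ell\sqrt\ell\le448\,\delta'\chi/\sqrt p\le s .
\]

Take $\boldsymbol\Sigma$ from Lemma~\ref{lem:kashin} in dimension $d_2$. Given any numbers $a_{uv}\in[1,7]$, that lemma supplies $t_{uj}\in[-1,1]$ with $\sum_j\Sigma_{jv}t_{uj}=\sqrt{d_2}\,a_{uv}/7$ for all $u$ and $v$. In the first layer use the $64d_2\le c_1$ filters
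\[
\frac1{\sqrt{128d_1d_2}}\Big(\omega\sum_ut_{uj}\mat e_u+\iota\sum_v\Sigma_{jv}\mat e_{d_1+v}\Big),\qquad j\in[16d_2],\quad\omega\in\{0,1\},\quad\iota\in\{\pm1\}.
\]
Their squared norms add up to at most $64d_2(d_1+d_2)/(128d_1d_2)\le1$. On group $(u,v,i)$, channel $(j,\omega,\iota)$ has pre-activation $56\mu(\omega5^it_{uj}+\iota5^\ell\Sigma_{jv})$. If $\iota=\Sigma_{jv}$, this exceeds $8\cdot5^\ell\mu$, and $\sigma$ maps it to zero. If $\iota=-\Sigma_{jv}$, it is negative, and $\sigma$ leaves it unchanged.

In the second layer use one filter, with weights $(-1)^\omega\iota/\sqrt{64d_2}$. It has norm one. Its pre-activation is zero off the groups, and on group $(u,v,i)$ it equals
\[
\frac{56\mu5^i}{8\sqrt{d_2}}\sum_j\Sigma_{jv}t_{uj}=\mu5^ia_{uv}.
\]
The tensor $\cS$ does not depend on the numbers $a_{uv}$. Step~2 therefore gives a hypercube with
\[
J=d_1d_2\ell\ge C^{-1}\min\{m_*,\psi(\hat n_3c_1,\kappa_2^*)\}.
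\]
Part (i) follows from \eqref{eq:cube} by using whichever of the two constructions has the larger $J$.

\emph{Step 5: ReLU and LeakyReLU.} Repeat Steps~3 and~4 with the same $d'$, with $\ell=1$, and with all code numbers $a$ in $\{1,3\}$. The norm constraints still hold. In Step~4 the channels with $\iota=\Sigma_{jv}$ now have slope $1$ and the others have slope $\gamma$. After we negate the second-layer filter, its pre-activation is $(1-\gamma)\mu a_{uv}$. Nonnegative signals pass unchanged through the remaining hidden layers with unit weights. In both constructions the two block values lie in $[0,3\delta']$ and differ by at least $\delta'$. Since $d'\ge\frac1{20}\min\{d,J_0,\chi\}$, part (ii) follows from \eqref{eq:cube}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Constants in this proof may depend on $L$, $k$, and $n_3$. The conditions on the widths give $H\asymp\hat n_3c_1$, and $\min(m,n_1n_2)\ge m/n_3$. The lower bound thus follows from Theorem~\ref{thm:lower}(i).

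For the upper bound, $T=k^L\alpha/\delta$, $Q\le2k^Ls/\delta$, and $pn\ge\log N$, so $\kappa_i\lesssim\kappa_i^*$ for $i=1,2$. Since $\kappa_1^*\ge n$, \eqref{eq:psi} gives $\psi(rn,\kappa_1^*)\ge n/2\gtrsim D_0$. Hence $D\lesssim\psi(rn,\kappa_1^*)+\psi(H,\kappa_2^*)$. If $\hat\X\in\fL$, some element of $\fL$ fits the observations. By Theorem~\ref{thm:upper} and the entry bound, any such choice has risk at most $\min\{4\delta^2,\,C\delta^2D/m+8\delta^2/N\}$, which is of the stated order.
\end{proof}

\end{document}
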